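# How Much Temporal Information Is Needed to Find a Clique?

Claude

*Autonomous unpublished manuscript*

## Abstract

Loewenthal (2014) modelled a community as a $k$-clique in an $n$-vertex graph whose edges are stamped with the time at which they appeared, and asked how much of this information an algorithm needs. We give matching upper and lower bounds in her three models.

For worst-case graphs with random time stamps, the clique can be recovered if $k\ge 2\log_k n+4$, and in general it cannot if $k\le 2\log_k n$. We reduce the running time from $n^{3\lceil\log_k n\rceil+O(1)}$ to $n^{\frac12\log_k n+O(1)}$. For $k=n^\alpha$ and error probability $n^{-O(1)}\le\delta\le\frac12$, the number of stamps that must be read is $\Theta((n/k)^2\log(1/\delta)+n)$.

For a hidden clique of size $k=n^\alpha$ with $\alpha<\frac12$, and the same range of $\delta$, we give a polynomial-time algorithm that reads $O((n/k)^2\log(1/\delta))$ stamps. Under the planted clique conjecture this is optimal among polynomial-time algorithms. For $\delta=1/n$ the answer is therefore $\Theta(n^{2-2\alpha}\log n)$. The previous bounds were $O(n^{2-c\alpha})$ for every $c<1$ and, conditionally, that $O(\log n)$ stamps do not suffice.

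Finally, $\lceil1/\alpha\rceil-2$ snapshots of steps not too near the end suffice in polynomial time. Fewer do not, provided the conjecture holds at some constant edge density below $\frac12$.

## 1 Introduction

### 1.1 Motivation: the cost of temporal information

A social network has a history as well as a final state. Loewenthal [Loe14] showed that this history can make community detection tractable, even when only part of it is available. Her upper and lower bounds on the required amount are far apart, and we know of no later work on her models. This paper closes the gaps.

### 1.2 The Maximum-Clique and Hidden Clique problems

Finding a maximum clique is NP-hard [Kar72]. In the average-case version [Jer92, Kuc95], the input is drawn from $G(N,\xi,\ell)$. This is the random graph $G(N,\xi)$ with a clique added on a uniformly random set of $\ell$ vertices.

For every fixed $\varepsilon>0$, a polynomial-time algorithm finds the clique in $G(N,\frac12,\ell)$ with probability $1-o(1)$ whenever $\ell\ge\varepsilon\sqrt N$ [AKS98]; see [KM26] for recent faster algorithms. No such algorithm is known for $\ell=o(\sqrt N)$. We use the following assumption, where $\xi\in(0,\frac12]$ is rational and $0<\beta<\frac12$.

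**Assumption $\mathrm{HC}(\xi,\beta)$.** Every randomized polynomial-time algorithm finds the planted clique in $G(N,\xi,\lfloor N^\beta\rfloor)$ with probability at most $\frac12$, for all large $N$.

The planted clique conjecture, in its search form, asserts $\mathrm{HC}(\frac12,\beta)$ for all $\beta<\frac12$. Versions at other constant densities are also used in reductions [HWX15, BBH18].

Rácz and Schiffer [RS20] studied the case in which the *adjacency matrix* must be queried. With unbounded time, the number of queries needed is $n^2/k^2+n$ up to logarithmic factors; see also [MAC20, HMP21]. Their lower bound does not apply to a hidden clique with time stamps. There the graph is given for free, so an unbounded algorithm needs no queries at all.

### 1.3 The model: a clique with temporal information

The graph $G=(V,E)$ has $n$ vertices and contains a clique $K=\{w_1,\dots,w_k\}$. We call $i$ the *name* of $w_i$. Every edge $e$ has a time stamp $\tau(e)\in[k]$, and $\tau(e)=0$ for non-edges. The algorithm receives $G$ and $k$ and must output $K$. It accesses the stamps in one of two ways:

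- An *edge query* returns $\tau(u,v)$.
- A *snapshot query* returns $E_t=\{e:\tau(e)=t\}$.

In the *worst-case model*, $G$ is arbitrary, $\tau(w_i,w_j)=\min\{i,j\}$, and all other edges have independent uniform stamps. In the *hidden clique model*, noise edges appear at each of the $k$ steps, and $w_t$ is joined to the rest of $K$ at step $t$. The final graph then has law $G(n,\frac12,k)$; Section 3.1 gives the details.

Throughout, $n$ is large and implicit constants depend on the fixed parameters. Bounds on time and queries hold for every sequence of answers. We ignore the exponentially small errors incurred when sampling with real probabilities, and write $(n)_k=n(n-1)\cdots(n-k+1)$.

### 1.4 Our results

#### 1.4.1 The worst-case model

Put $\lambda=\log_k n$. Theorem 1.1 of [Loe14] recovers $K$ for $k=\Omega(\log n)$ by enumerating $n^{3\lceil\lambda\rceil}$ tuples. We divide this exponent by six, up to an additive constant, and reach the information-theoretic threshold $k\sim2\ln n/\ln\ln n$.

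**Theorem 1.1.** *Consider the worst-case model with $k\ge2$.*

*(a) If $k\ge2\lambda+4$, an algorithm running in time $n^{\lambda/2+O(1)}$ outputs $K$ with probability at least $1-1/n$, for every $G$.*

*(b) If $k\le2\lambda$, $G$ is complete and $(w_1,\dots,w_k)$ is uniformly random, then no algorithm outputs $K$ with probability more than $3/n$.*

Both this running time and the one proved in [Loe14] are polynomial only for $k=n^{\Omega(1)}$. In that range we determine how many stamps must be read.

**Theorem 1.2.** *Fix $0<\alpha<1$ and $C>0$. Let $k=\lfloor n^\alpha\rfloor$ and $n^{-C}\le\delta\le\frac12$. In the worst-case model, a randomized polynomial-time algorithm finds $K$ with probability at least $1-\delta$ using*
$$O\big((n/k)^2\log(1/\delta)+n\big)$$
*edge queries. Every algorithm with this success guarantee, efficient or not, needs that many queries up to a constant factor.*

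#### 1.4.2 The hidden clique model

For $k=n^\alpha$ and error $1/n$, Theorem 1.2 of [Loe14] uses $O(n^{2-c\alpha})$ edge queries, for any fixed $c<1$. Theorem 1.3 there rules out $O(\log n)$ queries if the classical problem is hard. Our main result replaces both bounds by $\Theta(n^{2-2\alpha}\log n)$.

**Theorem 1.3.** *Fix $0<\alpha<\frac12$ and $C>0$, and let $k=\lfloor n^\alpha\rfloor$.*

*(a) For $n^{-C}\le\delta\le\frac12$, a randomized polynomial-time algorithm finds $K$ with probability at least $1-\delta$ using $O((n/k)^2\log(1/\delta))$ edge queries.*

*(b) Assume $\mathrm{HC}(\frac12,\beta)$ for some $\beta\in(\alpha,\frac12)$. Every randomized polynomial-time algorithm that makes at most $q=O((n/k)^2\log n)$ adaptive edge queries fails with probability at least*
$$(1-o(1))\exp(-10\,qk^2/n^2).$$
*In particular, (a) is optimal up to a constant factor for every $\delta$ in its range.*

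For snapshots, [Loe14] shows that one suffices when $k\ge cn^{1/3}\ln n$ for a large constant $c$, and that $O(\log n)$ suffice when $k=n^\alpha$. It gives no lower bound.

**Theorem 1.4.** *Fix an integer $s\ge0$.*

*(a) Fix $0<\varepsilon<1$ and let $k\ge\varepsilon n^{1/(s+2)}$. For any set $I$ of $s$ steps, each at most $(1-\varepsilon)k$, one can find $K$ from $G$ and $(E_t)_{t\in I}$ in polynomial time with probability $1-o(1)$.*

*(b) Let $k=\lfloor n^\alpha\rfloor$ with fixed $0<\alpha<\frac1{s+2}$. Assume that for some $\xi<\frac12$, $\mathrm{HC}(\xi,\beta)$ holds for all $\beta<\frac12$. Then every randomized polynomial-time algorithm making $s$ adaptive snapshot queries succeeds with probability $n^{-\omega(1)}$.*

Part (a) restricts the steps, as does the one-snapshot result of [Loe14]. The $O(\log n)$-snapshot result there allows arbitrary steps.

## 2 Worst-case graphs with random time stamps

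### 2.1 The model

Fix $G$ and $w_1,\dots,w_k$. The stamps of edges not inside $K$ are independent and uniform on $[k]$. A *chain* of length $b\le k$ is a sequence $(v_1,\dots,v_b)$ of distinct vertices with $\tau(v_a,v_{a'})=a$ whenever $a<a'$. Thus $(w_1,\dots,w_k)$ is a chain; this is the "correct structure" of [Loe14].

### 2.2 Uniqueness of $K$

**Lemma 2.1.** *The expected number of chains of length $b$ with exactly $j$ vertices outside $K$ is at most*
$$2k\binom bj n^j\,k^{-j(b-j)-\binom j2}.$$

*Proof.* Choose the positions and identities of the $j$ outside vertices. Let $a_1<\dots<a_r$ be the remaining positions. For $i<r$, the smaller of the names of $v_{a_i}$ and $v_{a_{i+1}}$ must equal $a_i$.

If $i\le r-2$, the name of $v_{a_{i+1}}$ is at least $a_{i+1}$, so $v_{a_i}=w_{a_i}$. If $r\ge2$, one of the last two clique vertices is $w_{a_{r-1}}$. Hence there are at most $2k$ ways to fill the remaining positions.

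Each of the $j(b-j)+\binom j2$ pairs meeting an outside vertex has its prescribed stamp with probability at most $1/k$, independently. ∎

**Claim 2.2.** *If $k\ge2\lambda+4$, then with probability at least $1-\frac2{3n}$ every chain of length $k$ has vertex set $K$.*

*Proof.* The hypothesis gives $k\ge6$ and $n\le k^{(k-4)/2}$. Apply Lemma 2.1 with $b=k$, and use $\binom kj\le k^j/j!$ and $j(k-j+1)\ge k$. The expected number of other chains is at most
$$\sum_{j=1}^k\frac{2k}{j!}\,k^{-j(k-j+1)/2}\le4k^{1-k/2}\le\frac4{kn}\le\frac2{3n}.\qquad∎$$

*Proof of Theorem 1.1(b).* We may assume the algorithm is deterministic and reads all stamps. Each compatible pair $(w,\tau)$ has probability $k^{\binom k2-\binom n2}/(n)_k$. For each of the $k^{\binom n2}$ choices of $\tau$, at most two orderings of the output form a chain. So the success probability is at most $2k^{\binom k2}/(n)_k$.

The hypothesis says $k^{k/2}\le n$. Hence $k^{\binom k2}\le n^{k-1}$ and $k=O(\log n)$, and the bound is at most $(2+o(1))/n$. ∎

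### 2.3 Finding the clique

*Proof of Theorem 1.1(a).* Every prefix of a chain is a chain, so we can list all chains by depth-first search, in polynomial time per chain. Return the vertex set of the first chain of length $k$. Give up after visiting $12n^{\lambda/2+5}$ chains.

We have $\binom bj\le k^{j(b-j)}$, and $j\lambda-\binom j2\le\frac12(\lambda+\frac12)^2$ for all $j$. By Lemma 2.1, the expected total number of chains is at most
$$2k\cdot k(k+1)\cdot k^{(\lambda+1/2)^2/2}\le4n^{\lambda/2+4}.$$
So the search gives up with probability at most $\frac1{3n}$. Claim 2.2 completes the proof. ∎

*Remark.* Polynomial time for $k=n^{o(1)}$ would solve a planted clique problem for which we know no such algorithm. Take a random $k$-partite graph of density $1/k$ with a planted clique meeting each part once. Stamp a pair from parts $i<j$ with $i$ if it is an edge, and uniformly from $[k]\setminus\{i\}$ otherwise. Stamp pairs inside a part uniformly. The result is an instance of the worst-case model on the complete graph.

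### 2.4 Finding the clique with few queries

Let $\alpha,C,k,\delta$ be as in Theorem 1.2. The procedure below is also used in Section 3, so we isolate the properties of the stamps that it needs. For fixed $w_1,\dots,w_k$:

- **(P1)** Stamps of distinct pairs are independent.
- **(P2)** $\Pr[\tau(w_i,w_j)=i]\ge\frac12$ for $i<j$.
- **(P3)** $\Pr[\tau(e)=t]\le1/k$ for $t\in[k]$, unless $e=\{w_t,w_j\}$ with $j>t$.

Fix a constant integer $r$ with $k^{r-1}\ge n^{C+4}$. A *seed* is a tuple $(x_1,\dots,x_r,y_1,\dots,y_r)$ of distinct vertices for which there are $1\le t_1<\dots<t_r\le k/2$ with $\tau(x_a,y_b)=t_a$ for all $a,b$. It is *genuine* if $x_a=w_{t_a}$ for all $a$.

Sampling and then expanding is the plan of both [Loe14] and [RS20]. The saving here comes from recognizing a constant number of clique vertices using only pairs inside the sample.

**Algorithm Seed**

1. Repeat $R=O(\log(1/\delta))$ times, stopping at the first seed found:
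   - Draw $2r$ lists, each of $\lceil n/k\rceil$ independent uniform vertices.
   - Query all pairs of drawn vertices.
   - Search for a seed whose $i$-th entry comes from the $i$-th list, for every $i$.
2. Query all pairs containing some $x_a$. Return $U=\{u\notin\{x_1,\dots,x_r\}:\tau(x_a,u)=t_a\text{ for all }a\}$.

This takes polynomial time and $O((n/k)^2\log(1/\delta)+n)$ queries.

**Lemma 2.3.** *Under (P1)–(P3), with probability at least $1-3\delta/4$ the seed found is genuine, $U\subseteq K$, and $|U|\ge2^{-r-2}k$.*

*Proof.* **Every seed found is genuine.** Consider a candidate with $i\ge1$ indices $a$ such that $x_a\ne w_{t_a}$, and $j$ indices $b$ such that $y_b\notin K$. Once these index sets are fixed, there are at most $k^{2r}n^{i+j}$ choices of $(t,x,y)$.

If $x_a\ne w_{t_a}$, then (P3) applies to at least $r-1$ of the pairs $\{x_a,y_b\}$, since at most one $y_b$ equals $w_{t_a}$. If $y_b\notin K$, it applies to all $r$ pairs at $y_b$. So the candidate is a seed with probability at most $k^{-(r-1)\max\{i,j\}}$.

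The expected number of non-genuine seeds in the whole graph is therefore at most $4^rk^{2r}n^{-C-2}$. A round examines at most $(2n/k)^{2r}$ tuples, each uniform in $V^{2r}$. Hence it meets a non-genuine seed with probability $O(n^{-C-2})$.

**The set $U$ is good.** Fix $t_1<\dots<t_r\le k/2$, and define $U$ using $x_a=w_{t_a}$. By (P3), $\Pr[U\not\subseteq K]\le nk^{-r}\le n^{-C-3}$. A given round draws these $x_a$ in the first $r$ lists with probability at most $(2/k)^r$, independently of the stamps. Summing over the at most $k^r$ choices of $t$ gives $O(n^{-C-3})$ per round.

Each $w_j$ with $j>k/2$ lies in $U$ independently with probability at least $2^{-r}$. By Chernoff's bound, $|U|\ge2^{-r-2}k$ for all choices of $t$, except with probability $k^re^{-\Omega(k)}$.

**Some seed is found.** Let $z=\lfloor k/(2r)\rfloor$ and $K_i=\{w_j:(i-1)z<j\le iz\}$ for $i\in[2r]$. By (P2), each tuple in $K_1\times\dots\times K_{2r}$ is a seed with probability at least $2^{-r^2}$. The fraction of these tuples that are seeds depends on $r^2z^2$ stamps, and each stamp changes it by at most $z^{-2}$. By McDiarmid's inequality, this fraction is at least $2^{-r^2-1}$ except with probability $e^{-\Omega(k^2)}$.

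Fix such stamps. The $i$-th list meets $K_i$ with probability at least $1-e^{-z/k}=\Omega(1)$, and its first vertex in $K_i$ is then uniform in $K_i$. So the rounds succeed independently, each with probability $\Omega(1)$. For a suitable $R$, they all fail with probability at most $\delta/2$. The other errors sum to $o(\delta)$. ∎

*Proof of Theorem 1.2.* **Upper bound.** Run Seed. When it succeeds, $U=\{w_j:j>t_r\}$. Let $u_1,\dots,u_r$ be the first $r$ vertices of $U$ in a fixed ordering of $V$, and query all pairs containing them. Output $U$ together with every $v\notin U$ for which $\tau(v,u_1)=\dots=\tau(v,u_r)\ne0$.

Every vertex of $K\setminus U$ passes this test. For each of the at most $k$ possible sets $U$, a vertex outside $K$ passes with probability at most $k^{1-r}$. The additional error is at most $nk^{2-r}=o(\delta)$.

**Lower bound.** Let $G$ be complete and $w$ uniformly random, and suppose that $q$ queries suffice. Draw uniform stamps $\tau_0$ for all pairs, and let $\tau=\tau_0$ on pairs not inside $K$. The run on $\tau_0$ queries a set $L$ of pairs and produces an output, both independent of $K$. If $K$ contains no pair of $L$, the true run is identical.

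Let $S$ contain each vertex independently with probability $2k/n$. By Harris's inequality, $S$ contains no pair of $L$ with probability at least $(1-4k^2/n^2)^q\ge e^{-8qk^2/n^2}$. Also $|S|\ge k$ except with probability $e^{-k/4}$, and a uniform $k$-subset of $S$ is then distributed as $K$. Therefore
$$\delta\ge e^{-8qk^2/n^2}-e^{-k/4}-\binom nk^{-1},$$
which gives $q=\Omega((n/k)^2\log(1/\delta))$.

Next fix $w_2,\dots,w_k$, and run the algorithm with the true stamps among these vertices and $\tau_0$ elsewhere. This run is independent of $w_1$. It agrees with the true run unless a query contains $w_1$, and its output is correct for at most one value of $w_1$. Thus $\frac12\le(2q+1)/(n-k+1)$, and $q=\Omega(n)$. ∎

## 3 The hidden clique problem with edge queries

### 3.1 The model

The tuple $(w_1,\dots,w_k)$ is uniformly random. At step $t\in[k]$, each missing edge appears independently with probability $p=1-2^{-1/k}$, and $w_t$ is joined to the rest of $K$.

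Equivalently, give each pair $e$ an independent geometric variable $T_e$ with $\Pr[T_e=t]=\pi_t:=(1-p)^{t-1}p$. For $e=\{w_i,w_j\}$ put $\tau(e)=\min\{i,j,T_e\}$. For every other pair put $\tau(e)=T_e$ if $T_e\le k$, and $\tau(e)=0$ otherwise.

### 3.2 Preliminary observations

We have
$$\sum_{t\le k}\pi_t=\frac12,\qquad\frac1{4k}\le\pi_t\le\frac{\ln2}k\quad(t\in[k]).$$
Also $\Pr[\tau(w_i,w_j)=i]=(1-p)^{i-1}\ge\frac12$ for $i<j$. Hence (P1)–(P3) hold. For $k=n^{\Omega(1)}$, the standard first-moment bound shows that $K$ is the unique maximum clique with probability $1-o(1)$.

The following completion step is of a standard kind (compare [DGP14]) and makes no queries.

**Procedure Complete$(U)$.** Let $W$ consist of $U$ and all common neighbours of $U$. Return the vertices of $W$ that have at least $k-1$ neighbours in $W$.

**Lemma 3.1.** *Fix $c>0$ and let $k=n^{\Omega(1)}$. With probability $1-e^{-\Omega(k)}$, Complete$(U)=K$ for every $U\subseteq K$ with $|U|\ge ck$.*

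*Proof.* Let $j=\lceil2/c\rceil$. The probability that some such $U$ has $j$ common neighbours outside $K$ is at most $2^kn^j2^{-jck}\le n^j2^{-k}$. Except with probability $ne^{-k/18}$, every vertex outside $K$ has at most $2k/3$ neighbours in $K$.

Outside these two events, $W\supseteq K$, and each vertex of $W\setminus K$ has at most $2k/3+j<k-1$ neighbours in $W$. ∎

### 3.3 Upper bound

*Proof of Theorem 1.3(a).* Run Seed and then Complete. By Lemmas 2.3 and 3.1, the error is at most $\delta$. Since $\alpha<\frac12$, we have $n\le(n/k)^2$, so the number of queries is as claimed. ∎

### 3.4 Lower bound

The reduction in [Loe14] guesses which queried vertices lie in $K$, which limits it to $O(\log n)$ queries. We instead answer every query with noise. We first show that few queries then fall inside $K$. We then bound the likelihood ratio between the simulation and the true model.

#### 3.4.1 Short lists contain few clique edges

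The main tool says that planting a clique cannot make an efficiently testable event much more likely, even when the event is polynomially rare.

**Proposition 3.2.** *Assume $\mathrm{HC}(\xi,\beta)$. Fix $0<\beta_0<\beta$, $\varepsilon>0$ and $C>0$. Let $F$ be a randomized polynomial-time test whose input is an $m$-vertex graph and a string $z$ of at most $C\log_2m$ bits. For all large $m$, all $\ell\le m^{\beta_0}$ and all $z$,*
$$\Pr_{G(m,\xi,\ell)}[F\text{ accepts}]\le(1+\varepsilon)\Pr_{G(m,\xi)}[F\text{ accepts}]+m^{-C}.$$

This is close to results of Hirahara and Shimizu [HS23, HS24] and of Nagda and Raghavendra [NR25] on the optimal advantage for planted clique, and the proof uses their ideas. We need multiplicative error, an exact clique size and only the search assumption, so Appendix A gives a full proof.

For the rest of this section, assume the hypotheses of Theorem 1.3(b).

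**Lemma 3.3.** *Let $L$ be a randomized polynomial-time algorithm that maps $G$ to a set of at most $q\ge1$ pairs. For $G\sim G(n,\frac12,k)$, the expected number of these pairs that lie inside $K$ is at most $(2+o(1))qk^2/n^2$.*

*Proof.* Let $(u,v)$ be a uniform pair of distinct vertices of $K$, and let $\mu=\Pr[\{u,v\}\in L(G)]$. The expectation in question is $\binom k2\mu$. Put $\ell=k-2$.

Define a test $F$ on an $m$-vertex graph $H$, with $z=(n,k)$, as follows.

1. Choose $u,v\in V$ and a disjoint $m$-set $W$ uniformly, and place $H$ on $W$.
2. Join $u$ and $v$ to each other and to all of $W$.
3. Join each remaining vertex to $u$ only, to $v$ only, or to neither, uniformly at random.
4. Decide all other pairs by fair coins, obtaining $G$. Accept if $\{u,v\}\in L(G)$.

Let $a_m$ and $b_m$ be its acceptance probabilities on $G(m,\frac12,\ell)$ and $G(m,\frac12)$. Let $P_1$ be the law of $\ell+\mathrm{Bin}(n-k,\frac14)$ and $P_0$ the law of $\mathrm{Bin}(n-2,\frac14)$. Conditioning on the number of common neighbours of $u$ and $v$ gives
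$$\mu=\sum_mP_1(m)a_m,\qquad\sum_mP_0(m)b_m\le\frac{2q}{\binom n2}.$$
For the inequality, note that the sum equals $\Pr[\{u,v\}\in L(G)\mid\{u,v\}\in E]$ for $G\sim G(n,\frac12)$ and an independent uniform pair.

Under $P_1$, we have $|m-n/4|\le\sqrt n\ln n$ except with probability $n^{-\omega(1)}$. For such $m$,
$$\frac{P_1(m)}{P_0(m)}=\frac{4^\ell(m)_\ell}{(n-2)_\ell}\le\Big(\frac{4m}{n-2}\Big)^\ell\le\exp\Big(O\Big(\frac{k\ln n}{\sqrt n}\Big)\Big)=1+o(1).$$
Proposition 3.2, with $\alpha<\beta_0<\beta$, gives $a_m\le(1+\varepsilon)b_m+O(n^{-3})$ for these $m$. Hence $\mu\le(1+\varepsilon+o(1))\,2q/\binom n2$ for every fixed $\varepsilon>0$. ∎

#### 3.4.2 Comparing the simulation with the true model

*Proof of Theorem 1.3(b).* We may assume that the algorithm queries only edges of $G$, and none twice. In the *simulation*, draw $G\sim G(n,\frac12,k)$ and answer each query independently, giving answer $t\in[k]$ with probability $2\pi_t$.

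Call a query inside $K$ a *hit*. Let $h$ be the number of hits and $t_1,\dots,t_h$ their answers. The simulation runs in polynomial time given only $G$, so Lemma 3.3 applies to its list of queries:
$$\mathbb Eh\le(2+o(1))qk^2/n^2=O(\log n).$$

Let $\mathcal E$ be the event that the output is not $K$ and that $k+1-t_a\ge4h$ for all $a$. Applying Lemma 3.3 to a single pair taken from the output shows that the simulation outputs $K$ with probability $o(1)$. Moreover, $\Pr[h>\sqrt k]\le\mathbb Eh/\sqrt k$, and the expected number of hits with $k+1-t_a<4\sqrt k$ is $O(\mathbb Eh/\sqrt k)$. Thus $\Pr[\mathcal E]=1-o(1)$ in the simulation.

Now fix $G$, the unordered set $K$, the algorithm's coins, and a transcript in $\mathcal E$. We compare its probabilities in the two experiments. In the true model, edges not inside $K$ have independent stamps with law $(2\pi_t)$, exactly as in the simulation.

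The hits $e_1,\dots,e_h$ receive the answers $t_1,\dots,t_h$ in the true model whenever both of the following independent events occur:

- $T_{e_a}=t_a$ for all $a$. This has probability $\prod_a\pi_{t_a}$.
- Every endpoint $v$ of a hit has name at least $\theta_v:=\max\{t_a:v\in e_a\}$.

The names form a uniform permutation, and there are at most $2h$ endpoints. Expose their names one at a time. Each satisfies its requirement with conditional probability at least
$$\frac{k+1-\theta_v-2h}k\ge\frac{k+1-\theta_v}{2k}.$$
Each hit attains $\theta_v$ for at most two endpoints. So the second event has probability at least $\prod_a\big(\frac{k+1-t_a}{2k}\big)^2$.

In the simulation, the answers to the hits contribute the factor $\prod_a2\pi_{t_a}$. The true probability of the transcript is therefore at least $e^{-Z}$ times its simulated probability, where
$$Z=\sum_{a=1}^h\varphi(t_a),\qquad\varphi(t)=\ln8+2\ln\frac k{k+1-t}.$$

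Since $\sum_{j=1}^k\ln(k/j)\le k$, we have
$$\sum_{t\le k}2\pi_t\varphi(t)\le\ln8+\frac{4\ln2}k\cdot k=7\ln2.$$
In the simulation each answer is independent of $G$, $K$ and the past. Hence $\mathbb EZ\le7\ln2\cdot\mathbb Eh$.

Sum over transcripts and apply Jensen's inequality. The true failure probability is at least
$$\mathbb E[\mathbf 1_{\mathcal E}e^{-Z}]\ge\Pr[\mathcal E]\exp\Big(-\frac{\mathbb EZ}{\Pr[\mathcal E]}\Big)\ge(1-o(1))\exp(-10qk^2/n^2),$$
because $Z\ge0$ and $14\ln2<10$. ∎

## 4 The hidden clique problem with snapshots

The distribution is that of Section 3.1. Only the access to the stamps changes.

### 4.1 Upper bound

The algorithm extends OnePoint of [Loe14] by intersecting neighbourhoods from several snapshots.

*Proof of Theorem 1.4(a).* For every tuple $(x_t)_{t\in I}$ of vertices, let $W$ be the set of other vertices $u$ with $\{x_t,u\}\in E_t$ for all $t\in I$. Pad $G[W]$ to $N=\lceil c_2k^2\rceil$ vertices using fair coins, and permute it randomly. Run the algorithm of [AKS98], trying every clique size, and apply Complete to each result that lies in $W$. Return any $k$-clique found.

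Consider the tuple $x_t=w_t$. Each $w_j$ with $j>(1-\varepsilon)k$ lies in $W$ independently with probability at least $2^{-s}$. Each vertex outside $K$ does so independently with probability at most $k^{-s}$, and $nk^{-s}\le\varepsilon^{-s-2}k^2$. So for suitable constants $c_1,c_2>0$, with probability $1-o(1)$ we have $|W\cap K|\ge c_1k$ and $|W|\le N$.

The set $W$ depends only on pairs meeting the $x_t$. Conditionally on $W$ and $K$, the padded graph thus has law $G(N,\frac12,|W\cap K|)$, with clique size $\Theta(\sqrt N)$. The algorithm of [AKS98] finds $W\cap K$ with probability $1-o(1)$, and Lemma 3.1 completes it to $K$. ∎

### 4.2 Lower bound

*Proof of Theorem 1.4(b).* Suppose that an algorithm succeeds with probability $n^{-O(1)}$ for infinitely many $n$. We may assume it asks for exactly $s$ distinct steps. For some set $I$, it asks for $I$ and succeeds with probability $n^{-O(1)}$. This gives an algorithm $A_I$ with that success probability which sees only $G$ and $(E_t)_{t\in I}$. We use it to contradict Proposition 3.2.

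**What $A_I$ sees.** Each pair shows a *symbol*: its stamp if that lies in $I\cup\{0\}$, and $*$ otherwise. For a pair not inside $K$, the symbol has a law $Q$ with
$$Q(0)=\tfrac12,\qquad Q(t)=\pi_t\ \ (t\in I),\qquad Q(*)=\tfrac12-O(1/k).$$

The *class* of $j\in[k]\setminus I$ is $c(j)=|\{t\in I:t<j\}|$. Let $\ell_c$ be the number of such indices of class $c$, and let $\ell=k-s$. For $i,j\notin I$, the symbol of $\{w_i,w_j\}$ has law $P_c$ with $c=\min\{c(i),c(j)\}$. Here $P_c$ gives mass $\pi_t$ to each of the $c$ smallest $t\in I$, and the rest to $*$. Since $\xi<\frac12$, we have $\xi P_c\le Q$ for large $n$.

Call the vertices $w_t$ with $t\in I$ *special*. The *pattern* of any other vertex is its vector of symbols to the special vertices. Outside $K$, patterns have the product law $Q^I$, whose atoms are all at least $(4k)^{-s}$. The pattern of $w_j$ has a law $R_{c(j)}$ that depends only on its class.

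**The test.** Fix $\gamma$ with $2\alpha<\gamma<1-s\alpha$, and let $m=\lfloor n^\gamma\rfloor$. Given an $m$-vertex graph $H$ and $z=(n,k,I)$, proceed as follows. Step 3 is a standard change of edge distribution, as in [HWX15, BBH18].

1. Choose the special vertices, and the symbols among them, as in the model. Give each of the other $n'=n-s$ vertices an independent pattern from $Q^I$.
2. Independently give each vertex of $H$ a class $c$, with probability $\ell_c/\ell$, and a pattern from $R_c$. Map it to a uniform unused vertex having that pattern. Reject if there is none.
3. For the images of two vertices of $H$ whose smaller class is $c$, draw the symbol from $P_c$ if they are adjacent in $H$, and from $(Q-\xi P_c)/(1-\xi)$ otherwise. Draw all remaining symbols from $Q$.
4. Run $A_I$. Accept if the preimage of its output is an $\ell$-clique of $H$.

For $H\sim G(m,\xi)$, the acceptance probability is at most $m^\ell\xi^{\binom\ell2}=n^{-\omega(1)}$.

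**The planted case.** Let $H\sim G(m,\xi,\ell)$. Its clique receives exactly $\ell_c$ vertices of each class $c$ with probability at least $(\ell+1)^{-s-1}$, by the standard bound on type classes [CT06, Theorem 11.1.4]. Condition on such an assignment. Label the images of the clique vertices as $w_j$, $j\notin I$, respecting classes.

Let $n_\sigma$ be the number of non-special vertices with pattern $\sigma$, and put $\eta=\sqrt{k^s/n}\,\ln n$. Note that $k\eta=o(1)$. Call the patterns *typical* if $|n_\sigma-n'Q^I(\sigma)|\le\eta n'Q^I(\sigma)$ for every $\sigma$. In the true model this fails with probability $n^{-\omega(1)}$, by Chernoff's bound and because $k=o(\eta n'Q^I(\sigma))$. For typical patterns all $n_\sigma\ge m$, so step 2 does not reject.

Fix the special vertices and the symbols among them. Consider a configuration of typical patterns and positions $(w_j)_{j\notin I}$ that is possible in the true model. Let $d_\sigma$ be the number of these $w_j$ with pattern $\sigma$. The probability of the configuration in the test, divided by its probability in the model, is
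$$(n')_\ell\prod_\sigma\frac{Q^I(\sigma)^{d_\sigma}}{(n_\sigma)_{d_\sigma}}\ge\frac{(n')_\ell}{(n')^\ell}(1+\eta)^{-\ell}=1-o(1).$$

Given the configuration, the remaining symbols have exactly their law in the model. Indeed, clique pairs follow $P_c$. Every other pair of $H$ is an edge independently with probability $\xi$, so its symbol follows $Q$ whatever the classes are.

The test thus accepts $G(m,\xi,\ell)$ with probability $n^{-O(1)}$. Since $\ell\le m^{\beta_0}$ for a fixed $\beta_0\in(\alpha/\gamma,\frac12)$, this contradicts Proposition 3.2. ∎

## A Additional proofs for Section 3

*Proof of Proposition 3.2.* We may take $C$ to be an integer. Suppose the inequality fails for infinitely many $m$, each with some $\ell$ and $z$. Let $\mu_1$ and $\mu_0$ be the planted and unplanted acceptance probabilities. For a fixed rational $\eta>0$,
$$\mu_1\ge m^{-C},\qquad\mu_0\le(1-8\eta)\mu_1.$$

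Let $f(X)$ be the probability that $F$ accepts a random relabelling of the graph $X$. Fix a rational $\gamma\in(\beta_0/\beta,1)$, and put $N=\lfloor m^\gamma\rfloor$ and $\rho=N/m$. For a graph $H$ on $[N]$, define
$$g(H)=\mathbb E_{X\sim G(m,\xi)}\big[f(X)\bigm|X\text{ induces }H\text{ on }[N]\big].$$
Both $f$ and $g$ are invariant under isomorphism.

Embedding a small instance into a large one, and its concentration property (Claim A.1), come from [HS23, HS24]. Combining vertex resampling with hypercontractivity (Claim A.2) comes from [NR25]. The non-neighbour test at the end is from [AAK+07].

**Claim A.1.** *For $H\sim G(N,\xi,\ell)$, we have $g(H)\ge(1-\eta)\mu_1$ with probability $1-o(1)$.*

*Proof.* By invariance, fix the clique to be $[\ell]$, and let $P$ be the planted law on $m$ vertices. Choose $M=\lfloor m/N\rfloor$ disjoint sets of $N-\ell$ vertices outside the clique. Let $H_i$ be the graph induced on the $i$-th set together with $[\ell]$. Under $P$, the $H_i$ are independent and distributed as $H$.

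The probability measure $\nu=fP/\mu_1$ has relative entropy $D(\nu\|P)\le\ln(1/\mu_1)\le C\ln m$. Its marginal on each $H_i$ has density $g/\mu_1$ with respect to the marginal of $P$. Relative entropy with respect to a product measure is superadditive, so each marginal has relative entropy at most $C\ln m/M$. Pinsker's inequality gives
$$\mathbb E\,|g(H)/\mu_1-1|\le\sqrt{2C\ln m/M}=o(1),$$
and Markov's inequality finishes the proof. ∎

**Claim A.2.** *For $H\sim G(N,\xi)$, we have $\Pr[g(H)>\mu_0+2\eta\mu_1]=O(m^{-5})$.*

*Proof.* Fix an integer $d\ge2$ with $\rho^d\le m^{-2C-5}$, and let $D=\binom d2$. Expand $f=\sum_S\hat f(S)\chi_S$ over sets $S$ of pairs, in the orthonormal basis $\chi_S=\prod_{e\in S}(X_e-\xi)/\sqrt{\xi(1-\xi)}$. Then $g$ is the sum of the terms with $S\subseteq\binom{[N]}2$.

The coefficient $\hat f(S)$ depends only on the isomorphism type of $S$. Among the copies of a type with $v$ non-isolated vertices, a fraction $(N)_v/(m)_v\le\rho^v$ lies in $[N]$.

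Write $g=\mu_0+g_1+g_2$, where $g_1$ collects the terms with $1\le|S|\le D$. Let $f_1$ be the corresponding part of $f$. Terms of $g_1$ have $v\ge2$ and terms of $g_2$ have $v>d$, so
$$\|g_1\|_2\le\rho\|f_1\|_2,\qquad\|g_2\|_2^2\le\rho^d.$$

Hypercontractivity [OD14, Theorem 10.21] gives a constant $B=B(d,\xi)$ such that $\|\psi\|_d\le B\|\psi\|_2$ for every polynomial $\psi$ of degree at most $D$. By Hölder's inequality and $0\le f\le1$,
$$\|f_1\|_2^2=\mathbb E[ff_1]\le\|f\|_{d/(d-1)}\|f_1\|_d\le\mu_0^{1-1/d}B\|f_1\|_2.$$
Hence $\|g_1\|_d\le B^2\rho\,\mu_0^{1-1/d}$. Since $\mu_0\le\mu_1$, Markov's inequality gives
$$\Pr[|g_1|>\eta\mu_1]=O(\rho^d/\mu_1),\qquad\Pr[|g_2|>\eta\mu_1]=O(\rho^d/\mu_1^2).$$
Both are $O(m^{-5})$. ∎

**A test with few false positives.** Sampling estimates $g(H)$ within $\eta m^{-C}$ in polynomial time, except with probability $2^{-m}$. Let $\theta$ be an integer multiple of $\eta m^{-C}$ in $[(1-5\eta)\mu_1,(1-3\eta)\mu_1]$. Let $T$ accept when the estimate exceeds $\theta$. By the two claims, $T$ accepts $G(N,\xi,\ell)$ with probability at least $\frac12$, and accepts $G(N,\xi)$ with probability $O(m^{-5})$.

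**Finding a planted clique.** Let the input have law $G(N,\xi,\kappa)$ with $\kappa=\lfloor N^\beta\rfloor$, and let $K'$ be its clique. Split $[N]$ into $J=\lceil2\log_2N\rceil$ nearly equal intervals. For each vertex $v$ and each interval, list in order the vertices of the interval, other than $v$, that are not adjacent to $v$. Pad the graph on every prefix of this list to $N$ vertices, using independent edges of probability $\xi$, and run $T$ on it. Output the vertices $v$ for which all these runs reject.

With probability $1-o(1)$, every interval contains at least $\kappa/(2J)$ vertices of $K'$. Fix such a $K'$.

- Suppose $v\in K'$. Its lists avoid $K'$ and depend only on the pairs at $v$. So each tested graph has law $G(N,\xi)$. There are $O(N^2)$ runs in total, so with probability $1-o(1)$ all of $K'$ is output.
- Suppose $v\notin K'$. Except with probability $N^{-\omega(1)}$, each of its lists contains at least $\kappa/(8J)$ clique vertices. This is at least $\ell$, because $\gamma\beta>\beta_0$. Condition on the pairs at $v$, and take from each list the shortest prefix containing exactly $\ell$ clique vertices. The $J$ padded graphs are independent and, up to relabelling, have law $G(N,\xi,\ell)$. So $v$ is output with probability at most $2^{-J}+N^{-\omega(1)}=O(N^{-2})$.

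The output is therefore $K'$ with probability $1-o(1)$. Given $N$, there are only polynomially many possible values of $(m,z,\theta)$. Try them all and return the largest clique obtained. Since $K'$ is the unique maximum clique with probability $1-o(1)$, this algorithm succeeds with probability $1-o(1)$ for infinitely many $N$. That contradicts $\mathrm{HC}(\xi,\beta)$. ∎
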